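\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Hardness of Obligatory-Test Scheduling on Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic, nonpreemptive scheduling of $N$ jobs with obligatory tests on $m$ machines, where the goal is to minimize the sum of completion times. For identical machines, Liang and Liang proved a lower bound of $3/2$ and an upper bound that stays below $2$ for every $m$. We ask how far these results extend to unrelated machines. A test still has a known length and can run anywhere, but it now reveals one processing time for each machine.

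For arbitrary test times, the guarantee of $2$ does not extend. We prove a lower bound that tends, as $m\to\infty$, to
\[
1+\min_{x>1}\frac{x-1+1/x}{\ln x}\approx 3.073 .
\]
It uses fewer jobs than machines, a case in which identical machines admit ratio $1$. For $N\le m$ we give a matching algorithm, which may take exponential time.

For uniform test times, the value $2$ extends asymptotically and becomes tight. As $N\to\infty$, the optimal ratio lies between $2-O(1/\sqrt m)$ and $2$. Both lower bounds hold even if all lengths are public and a test reveals only which machine can process the job. We also show that on identical machines, with uniform tests and a fixed revelation sequence, bounding each completion threshold by the work it requires cannot prove more than $3/2$.
\end{abstract}

\section{Introduction}

In scheduling with obligatory tests, a job must be examined before it can be processed, and the examination tells the scheduler what the processing will require. Dogeas, Erlebach, and Liang~\cite{DEL} introduced this model for one machine and the sum of completion times. Liang and Liang~\cite{LL} extended it to $m$ identical machines. They proved a lower bound of $3/2$ by estimating, for every $X$, the time $T_X$ needed to complete $X$ jobs. They also lifted the single-machine rule 1-SORT to $m$ machines, with a guarantee that is smaller than $2$ and tends to $2$ as $m$ grows.

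On identical machines, a test answers one question: how long will the job take? A diagnosis often answers a second one as well: who can do it? We therefore let the test of job $j$ reveal a processing time $p_{ij}$ for every machine $i$. The rest of the model is unchanged. In particular, any machine can perform any test, and test times are known and do not depend on the machine. On one machine the two models coincide, so any additional difficulty is caused by parallelism.

Our goal is to find out how much of the guarantee of~\cite{LL} survives. Two new obstacles appear. First, an online algorithm cannot order its tests so that all machines receive work at a steady rate. Second, a long test occupies a machine that other jobs may turn out to need. The second obstacle remains even when machines are plentiful. Both already occur in \emph{routing instances}, where all lengths are known and the test reveals only the single machine that can process the job.

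Let
\begin{equation}\label{eq:kappa}
\kappa:=\min_{x>1}\frac{x-1+1/x}{\ln x}\approx 2.0734 .
\end{equation}
All our results concern deterministic algorithms and nonpreemptive operations.
\begin{itemize}
\item For arbitrary test times, every algorithm has ratio at least $1+\kappa-o(1)$ as $m\to\infty$, already on routing instances with $N=\lfloor m/2\rfloor$ jobs (Theorem~\ref{thm:harmonic}). This is our main result. The constant is exact for $N\le m$, where we give a $(1+\kappa)$-competitive algorithm without a restriction on running time (Theorem~\ref{thm:phases}).
\item For uniform test times, every algorithm has asymptotic ratio at least $2-O(1/\sqrt m)$ (Theorem~\ref{thm:block}). A polynomial-time algorithm has asymptotic ratio at most $2$ for every $m$ (Theorem~\ref{thm:replan}).
\item On identical machines with uniform tests, no fixed revelation sequence makes the work accounting of~\cite{LL} yield more than $3/2$ (Proposition~\ref{prop:barrier}). Their dyadic construction is thus optimal for that method.
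\end{itemize}
With uniform tests, ratio $3$ is achievable on every instance (Proposition~\ref{prop:simple}). Since $1+\kappa>3$, arbitrary test times are strictly harder than uniform ones on sufficiently many unrelated machines. Table~\ref{tab:bounds} collects the bounds.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.18}
\begin{tabular}{l|l|c|c}
\toprule
\textbf{Setting}&\textbf{Machines}&\textbf{Upper bound}&\textbf{Lower bound}\\
\midrule
Uniform tests, $N\to\infty$&$1$&$1.57\ldots$~\cite{Roz}&$1.57\ldots$~\cite{Roz}\\
Arbitrary tests&$1$&$\varphi$~\cite{Buld}&$1.57\ldots$~\cite{Roz}\\
Arbitrary tests&$m$ identical&$\frac{2(m+\varphi-1)}{m+1}$~\cite{LL,Buld}&$3/2$~\cite{LL}\\
\midrule
Uniform tests, $N\to\infty$&$m$ unrelated&$\mathbf 2$&$\mathbf 2-O(1/\sqrt m)$\\
Arbitrary tests, $N\le m$&$m$ unrelated&$\mathbf{3.073}\ldots$&$\mathbf{3.073}\ldots-o(1)$\\
Uniform tests, all $N$&$m$ unrelated&$3$&$2-O(1/\sqrt m)$\\
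Arbitrary tests, all $N$&$m$ unrelated&$16$&$3.073\ldots-o(1)$\\
\bottomrule
\end{tabular}
\caption{Deterministic bounds. The last four rows are proved here. The term $o(1)$ refers to $m\to\infty$, and $\varphi\approx1.618$ is the golden ratio.}
\label{tab:bounds}
\end{table}

\subparagraph{Related Work.}
Adversarial scheduling with testing began with the optional-test model of D\"urr, Erlebach, Megow, and Mei{\ss}ner~\cite{DEMM}. See Buld and Schulz~\cite{BS} for its weighted version on identical machines. For obligatory tests on one machine, the bounds of~\cite{DEL,LL} have since been improved. Rozho\v{n}~\cite{Roz} showed that the optimal asymptotic ratio for uniform tests is $1.57\ldots$, and $4/3$ with randomization. Buld~\cite{Buld} showed that 1-SORT has ratio exactly $\varphi$ for arbitrary tests. We know of no earlier work on obligatory tests with unrelated machines.

For jobs that arrive over time on unrelated machines and need no test, Hall, Schulz, Shmoys, and Wein~\cite{HSSW} used phases of geometrically growing length. Chakrabarti et al.~\cite{CPSSSW} added a random offset. Hwang and Jaillet~\cite{HJ} and Bienkowski, Kraska, and Liu~\cite{BKL} plan each phase with penalties for the jobs left over, and the latter obtain a deterministic ratio of $3$. Our algorithm for $N\le m$ uses all three ideas. Our lower bound can exceed $3$ because tests, unlike release dates, occupy machines.

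That lower bound draws on two familiar ideas. One is to present short jobs just after a long operation has started, as in Hoogeveen and Vestjens~\cite{HV}. The other is the geometric trade-off behind the constant $e$ in online bidding~\cite{CKNY}. Our algorithm for uniform tests uses the assignment formulation of total completion time~\cite{Horn,BCS} and Shapley's substitutes property~\cite{Shapley}. A supermodular residual optimum was used as a potential by Chen, Im, and Petety~\cite{CIP} for flow-time scheduling.

\subparagraph{Paper Organization.}
Section~\ref{sec:pre} fixes the model and notation, and Section~\ref{sec:overview} outlines the arguments. Section~\ref{sec:LB} proves the lower bounds. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:con} lists the remaining gaps.

\section{Preliminaries}\label{sec:pre}

\subparagraph{Problem Definition.}
Jobs $1,\dots,N$ are available at time $0$ on $m$ machines. Job $j$ has two operations:
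\begin{itemize}
\item a test $\tau_j$, which takes a known time $t_j>0$ on any machine, and
\item a processing operation $\pi_j$, which takes time $p_{ij}\in[0,\infty]$ on machine $i$.
\end{itemize}
The values $p_{1j},\dots,p_{mj}$, at least one of which is finite, are revealed when $\tau_j$ completes. From then on, $\pi_j$ may start on any machine. A machine runs one operation at a time, and an operation cannot be interrupted. We minimize $\sum_j C_j$, where $C_j$ is the completion time of $\pi_j$. Tests are \emph{uniform} if $t_j=1$ for all $j$.

Identical machines are the case $p_{ij}=p_j$. In a \emph{routing instance}, job $j$ has a known length $p_j$ and a hidden machine $\mu_j$. Here $p_{ij}=p_j$ for $i=\mu_j$, and $p_{ij}=\infty$ otherwise. In our lower bounds, a sufficiently large number can replace $\infty$.

\subparagraph{Competitive Ratio.}
We write $\ALG$ and $\OPT$ for the online and the optimal offline cost. The offline schedule must also perform every test. The competitive ratio is the supremum of $\ALG/\OPT$ over all instances. For fixed $m$, the \emph{asymptotic} ratio is the limit superior, as $N\to\infty$, of the supremum over instances with $N$ jobs.

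On one machine that is available from some time on, total completion time is minimized by running the operations shortest first and without idle time. We call this the SPT schedule. We write $H_N=\sum_{j=1}^N1/j$ and $x^+=\max\{x,0\}$.

\subparagraph{The Constants $\kappa$ and $\gamma$.}
The following estimates are needed in Section~\ref{sec:phases}.

\begin{lemma}\label{lem:constants}
The minimum in~\eqref{eq:kappa} is attained at a unique point $\gamma\approx2.477$. With $\lambda:=\gamma/(\gamma-1)$,
\[
\frac4\gamma\le\kappa,\qquad
\lambda+\frac1{\gamma(\gamma-1)}\le\kappa,\qquad
\lambda+\frac14\le\kappa,\qquad
\kappa-1+\frac1\gamma\le\lambda .
\]
\end{lemma}
\begin{proof}
For $x=e^z$, the function in~\eqref{eq:kappa} equals $(2\cosh z-1)/z$. Its derivative has the sign of $2z\sinh z-2\cosh z+1$. This expression increases for $z>0$ and changes sign between $0.9$ and $0.91$. At its root, $\kappa=2\sinh z$. Hence $2.45<\gamma<2.49$, $2.05<\kappa<2.09$, and $1.67<\lambda<1.69$. The four inequalities follow.
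\end{proof}

\section{Overview of the Techniques}\label{sec:overview}

\subparagraph{Lower Bounds.}
In both constructions, the offline schedule processes every job almost immediately after its test. The online algorithm has to wait for the test and then wait again in a queue.

With uniform tests, the adversary sends consecutive blocks of tested jobs to the same machine. The offline schedule interleaves the blocks and has essentially no queues. The online algorithm pays nearly $\OPT$ for testing and nearly $\OPT$ for queueing.

With arbitrary tests we take $t_j=1/j$, so that every scale of test times contributes equally to $\OPT$. The adversary builds its queue behind the running test that will finish last. We extract from any online schedule a chain of disjoint testing intervals, of lengths $\ell_1\le\ell_2\le\cdots$. A job with $\ell_{k-1}<t_j\le\ell_k$ can then be charged approximately
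\begin{equation}\label{eq:idea}
\underbrace{\ell_1+\dots+\ell_k}_{\text{testing and blocking}}
+\underbrace{t_j-\ell_{k-1}}_{\text{queueing}} .
\end{equation}
A step with $\ell_k/\ell_{k-1}=x$ accounts for about $\ln x$ of the offline cost and about $\ln x+x-1+1/x$ of the online cost. This explains~\eqref{eq:kappa}. The chain depends on the algorithm, so the argument links different completion thresholds to each other.

\subparagraph{Upper Bounds.}
For $N\le m$, we test in phases whose lengths grow by the factor $\gamma$. We charge job $j$ the amount~\eqref{eq:idea}, plus $1+\kappa$ times the excess of its offline completion time over $t_j$. The main step is a random reordering of the offline schedule. It lets newly tested jobs skip an initial interval in which the offline schedule could not have processed them.

For uniform tests, we repeatedly plan the available operations as if they were independent jobs. By supermodularity, revealing an operation raises the cost of the current plan by no more than it would if nothing had been executed yet. Up to lower-order terms, the algorithm pays at most the optimal cost of $2N$ independent operations, and this cost is at most $2\OPT$.

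\section{Lower Bounds}\label{sec:LB}

We first determine the reach of work accounting on identical machines. We then give the two routing constructions.

\subsection{The Limit of Work Accounting on Identical Machines}

The adversaries of~\cite{LL} use uniform tests. They fix a sequence of processing times and hand them out in the order in which tests complete. For such a sequence, the least work that completes $X$ jobs is
\[
W_X:=\min_{X\le s\le N}\bigl(s+\text{the sum of the $X$ smallest among the first $s$ values}\bigr).
\]
The bounds of~\cite{LL} follow from lower estimates of $W_X$, together with $T_X\ge W_X/m$ and $\ALG=\sum_XT_X$.

\begin{proposition}\label{prop:barrier}
On identical machines with uniform tests, every sequence of processing times satisfies $\frac1m\sum_{X=1}^NW_X\le\frac32\OPT$.
\end{proposition}
\begin{proof}
Let $p_{(1)}\ge\dots\ge p_{(N)}$ be the sorted values, and put $s_X=\min\{2X,N\}$. The $v$-th largest value of any prefix is at most $p_{(v)}$. Hence
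\[
W_X\le s_X+\sum_{v=s_X-X+1}^{s_X}p_{(v)} .
\]
If $2X\le N$, index $v$ occurs in this sum only when $v/2\le X<v$. If $2X>N$, it occurs only when $X>N-v$. So it occurs for at most $v/2+v$ values of $X$. Moreover,
$\sum_Xs_X=\sum_{v=1}^N(N+1-\lceil v/2\rceil)\le\frac34N(N+1)$. Therefore
\[
\sum_XW_X\le\frac32\sum_{v=1}^Nv\,(1+p_{(v)}).
\]
In any schedule, $mT_X$ is at least the sum of the $X$ smallest values $1+p_j$. Summing over $X$ shows that $\sum_vv(1+p_{(v)})\le m\OPT$.
\end{proof}

\subsection{A Block Lower Bound Approaching 2}

\begin{theorem}\label{thm:block}
For all integers $1\le K<m$, every deterministic algorithm has asymptotic ratio at least
\[
1+\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac Km\Bigr)
\]
on routing instances with uniform tests. For $K=\lfloor\sqrt m\rfloor$, this is $2-O(1/\sqrt m)$.
\end{theorem}
\begin{proof}
Let $N$ be a multiple of $K$, and give every job the length $p=K/(m-K)$. The adversary divides the jobs into $K$ blocks of size $N/K$, in the order in which their tests complete. It sends block $h$ to machine $h$.

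No test of block $h$ completes before time $(h-1)N/(Km)$. The $i$-th job to finish in this block thus finishes no earlier than $(h-1)N/(Km)+ip$. Summing gives
\[
\ALG\ge\frac{(K-1)N^2}{2Km}+\frac{N^2}{2(m-K)} .
\]

The offline schedule renumbers the jobs so that their machines are $1,\dots,K,1,\dots,K,\dots$. It tests them in this order on the other $m-K$ machines. Job $x$ is tested by time $x/(m-K)+1$, and its processing starts at exactly that time. Consecutive starts on the same machine are $p$ apart, so the schedule is feasible. Hence
\[
\OPT\le\frac{N^2}{2(m-K)}+O(N)
\]
for fixed $m$. Dividing and letting $N\to\infty$ proves the theorem.
\end{proof}

\subsection{A Harmonic Lower Bound Approaching \texorpdfstring{$1+\kappa$}{1+kappa}}

Let $s_j$ and $r_j=s_j+t_j$ be the times at which the algorithm starts and completes $\tau_j$. Define
\[
\beta_j:=\max\{r_h: s_h<r_j\}.
\]
Then $\beta_j\ge r_j$. Tests have known lengths and cannot be interrupted, so $\beta_j$ is known at time $r_j$.

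\begin{definition}[The harmonic adversary]\label{def:harmonic}
There are $N=\lfloor m/2\rfloor$ jobs, with
\[
t_j=\frac1j,\qquad p_j=\frac1j-\frac1{j+1}.
\]
The adversary keeps a number $V$, initially $0$, and divides the jobs into groups. When $\tau_j$ completes, it takes the following steps. Simultaneous completions are handled in any order.
\begin{enumerate}
\item If $\beta_j>V$, open a new group with \emph{start time} $\beta_j$, and set $V:=\beta_j$. Choose a test $\tau_h$ with $s_h<r_j$ and $r_h=\beta_j$. Its machine is the \emph{target} of the group.
\item Add $j$ to the most recent group, and let $\mu_j$ be the target of that group.
\item Call $[V,V+p_j]$ the \emph{slot} of $j$, and increase $V$ by $p_j$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:harmonic}
For every deterministic algorithm on $m$ machines, the harmonic adversary produces a routing instance with $N=\lfloor m/2\rfloor$ jobs on which
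\[
\frac{\ALG}{\OPT}\ge1+\kappa-O\Bigl(\frac{\log\log m}{\log m}\Bigr)\qquad(m\to\infty).
\]
\end{theorem}

We may assume that the algorithm completes all jobs. We first merge its queues into a single schedule. We then extract the chain of testing intervals and sum the resulting bounds. Finally, we estimate $\OPT$.

\begin{lemma}[One queue]\label{lem:queue}
There is a single-machine schedule $Q$ of $\pi_1,\dots,\pi_N$, with lengths $p_1,\dots,p_N$, such that:
\begin{enumerate}
\item the total completion time of $Q$ is at most $\ALG$;
\item for every $a$, none of $\pi_1,\dots,\pi_a$ starts in $Q$ before $\min_{j\le a}\beta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The slots of a group form an interval that begins at its start time. The intervals of different groups do not overlap, because $V$ never decreases. Let $Q$ run each group within its interval, in SPT order.

Consider a group opened by job $j$, and let $\tau_h$ be the test that determined its target. No member of the group completes its test before $r_j$. The target is busy with $\tau_h$ throughout $[r_j,\beta_j)$. Thus the algorithm processes the whole group on one machine, beginning no earlier than $\beta_j$. Its cost for the group is at least that of the SPT schedule from $\beta_j$. This proves (1).

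For (2), put $b=\min_{j\le a}\beta_j$. The slot of every job $j$ starts no earlier than $\beta_j$. Fix a group that contains some of the jobs $1,\dots,a$, and let $P$ be the total length of those members. Their slots all lie after $b$, so the interval of the group ends no earlier than $b+P$. Since $p_j$ decreases with $j$, these members occupy the last $P$ time units of the interval in $Q$. None of them starts before $b$.
\end{proof}

\begin{lemma}[Chain of tests]\label{lem:chain}
There are numbers $0=\ell_0<\ell_1\le\dots\le\ell_K=1$ such that, for $1\le k\le K$,
\[
t_j>\ell_{k-1}\quad\Longrightarrow\quad\beta_j\ge\ell_1+\dots+\ell_k .
\]
\end{lemma}
\begin{proof}
Let
\[
\Lambda(x):=\max_j\bigl(\min\{x,r_j\}-s_j\bigr)^+
\]
be the longest time that any one test has run by time $x$. This function is nondecreasing. Begin with $x=\max_jr_j$, where $\Lambda(x)=1$. While $\Lambda(x)>0$, select a job $h$ attaining the maximum, record the pair $(h,\Lambda(x))$, and replace $x$ by $s_h$. The selected start times strictly decrease, so this process ends.

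List the recorded pairs in reverse order as $(h_1,\ell_1),\dots,(h_K,\ell_K)$, and set $\ell_0=0$. By construction,
\[
\Lambda(s_{h_k})=\ell_{k-1},\qquad
s_{h_k}+\ell_k\le r_{h_k},\qquad
s_{h_k}+\ell_k\le s_{h_{k+1}}\quad(k<K).
\]
In particular, $r_{h_k}\ge\ell_1+\dots+\ell_k$. If $t_j>\ell_{k-1}=\Lambda(s_{h_k})$, then $\tau_j$ is not complete at time $s_{h_k}$. Hence $s_{h_k}<r_j$, and so $\beta_j\ge r_{h_k}$.
\end{proof}

\begin{lemma}\label{lem:online}
For every integer $M\ge1$,
\[
\ALG\ge H_N+\Bigl(1-\frac1M\Bigr)\kappa\ln(N+1)-H_M .
\]
\end{lemma}
\begin{proof}
Put $a_k=1+|\{j:t_j>\ell_k\}|$, so that $N+1=a_0\ge a_1\ge\dots\ge a_K=1$. Let \emph{class} $k$ consist of the jobs $j$ with $a_k\le j<a_{k-1}$.

By Lemmas~\ref{lem:queue} and~\ref{lem:chain}, no job of class $k$ starts in $Q$ before $\ell_1+\dots+\ell_k$. The cost of the class in $Q$ is at least the cost of its SPT schedule from that time. In this SPT schedule, job $j$ completes at
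\[
\ell_1+\dots+\ell_k+\sum_{h=j}^{a_{k-1}-1}p_h
=\ell_1+\dots+\ell_k+\frac1j-\frac1{a_{k-1}} .
\]
The term $\ell_k$ appears for exactly $a_{k-1}-1$ jobs. Summing over all jobs gives
\begin{equation}\label{eq:sum}
\ALG\ge H_N+\sum_{k=1}^K\Bigl((a_{k-1}-1)\ell_k-1+\frac{a_k}{a_{k-1}}\Bigr).
\end{equation}

The summand of an empty class is nonnegative, and we discard it. If class $k$ is nonempty, it contains job $a_k$, so $\ell_k\ge1/a_k$. With $x_k:=a_{k-1}/a_k>1$, its summand is at least
\[
\Bigl(x_k-1+\frac1{x_k}\Bigr)-\frac1{a_k}.
\]
The expression in parentheses is at least $1$. If $a_k>M$, subtracting $1/a_k$ therefore removes at most a $1/M$ fraction of it. Nonempty classes have distinct values $a_k$, so the terms $1/a_k$ with $a_k\le M$ add up to at most $H_M$.

Finally, $x_k-1+1/x_k\ge\kappa\ln x_k$ by~\eqref{eq:kappa}, and the product of the $x_k$ is $N+1$. Substituting into~\eqref{eq:sum} proves the lemma.
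\end{proof}

\begin{lemma}\label{lem:offline}
$\OPT\le H_N+1$.
\end{lemma}
\begin{proof}
At most $N$ machines are targets. Since $m\ge2N$, all tests can start at time $0$ on distinct machines that are not targets. Process job $j$ on $\mu_j$ during $[1/j,\,1/j+p_j]$. For $j\ge2$, we have $1/j+p_j\le1/j+p_{j-1}=1/(j-1)$. Hence these intervals do not overlap. The cost is $H_N+\sum_jp_j\le H_N+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}]
Take $M=\lceil\ln(N+1)\rceil$ in Lemma~\ref{lem:online}. This gives $\ALG\ge(1+\kappa)\ln N-O(\log\log N)$. Lemma~\ref{lem:offline} gives $\OPT\le\ln N+2$.
\end{proof}

The bound also holds for every larger number of jobs. Add jobs with arbitrarily small test and processing times, and ignore them in Definition~\ref{def:harmonic}. Lemma~\ref{lem:online} still applies to the original jobs. The offline schedule finishes the added jobs first, at arbitrarily small extra cost. Thus Theorem~\ref{thm:harmonic} bounds the asymptotic ratio as well.

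\section{Algorithms}\label{sec:alg}

The algorithms in this section handle arbitrary values $p_{ij}$.

\subsection{Arbitrary Tests with \texorpdfstring{$N\le m$}{N at most m}}\label{sec:phases}

For an offset $\theta\in[1,\gamma)$ and $k\in\mathbb Z$, put $L_k=\theta\gamma^k$. The \emph{class} $k(j)$ of job $j$ is the index $k$ with $L_{k-1}<t_j\le L_k$. We choose $\theta$ such that
\begin{equation}\label{eq:offset}
\sum_j\bigl(\lambda L_{k(j)}-L_{k(j)-1}\bigr)\le\kappa\sum_jt_j .
\end{equation}
To see that this is possible, let $\log_\gamma\theta$ be uniform on $[0,1)$. Then $\log_\gamma(L_{k(j)}/t_j)$ is also uniform on $[0,1)$. The $j$-th summand on the left has expectation
\[
\Bigl(\lambda-\frac1\gamma\Bigr)\frac{\gamma-1}{\ln\gamma}\,t_j
=\frac{\gamma-1+1/\gamma}{\ln\gamma}\,t_j=\kappa t_j .
\]
Condition~\eqref{eq:offset} involves only test times, so a suitable $\theta$ can be fixed deterministically at time $0$.

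Let $k_0$ be the smallest class. For $k>k(j)$, define
\[
q_k(j):=\tfrac54L_k-t_j>0 .
\]

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Geometric Phases}

\smallskip
Run phases $k_0,k_0+1,\dots$, where phase $k$ lasts $L_k$. In phase $k_0$, test the jobs of class $k_0$ on separate machines. Let $P_k$ be the set of tested but unfinished jobs at the end of phase $k$.

\smallskip
\textbf{In phase $k+1$:}
\begin{enumerate}
\item Choose $D\subseteq P_k$ and a schedule of its processing operations within $[0,L_{k+1}]$, with completion times $c_j$, that minimize
\[
\sum_{j\in D}c_j+\sum_{j\in P_k\setminus D}\bigl(L_{k+1}+q_{k+1}(j)\bigr).
\]
Run this schedule from the start of the phase.
\item At the same time, test each job of class $k+1$ on its own unused machine.
\end{enumerate}
\end{minipage}}
\end{center}

Step~1 uses at most $|P_k|$ machines. Since $N\le m$, enough machines remain for Step~2. We do not claim that Step~1 takes polynomial time.

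\begin{theorem}\label{thm:phases}
On unrelated machines with arbitrary test times and $N\le m$, Geometric Phases is $(1+\kappa)$-competitive.
\end{theorem}

\subparagraph{Proof Setup.}
Fix an optimal schedule. Let $S_j^*\ge t_j$ and $C_j^*$ be the start and completion times of $\pi_j$ in it. The set $P_k$ consists of all jobs of class $k$ and a set $O_k$ of jobs left over from earlier classes. Here $O_{k_0}=\emptyset$ and $O_{k+1}=P_k\setminus D$. The total time that jobs of $P_k$ spend unfinished in phase $k+1$ is
\[
Z_k:=\sum_{j\in D}c_j+L_{k+1}|O_{k+1}| .
\]

We define a charge $e_k(j)$ for every $k\ge k(j)$. For $k=k(j)$, let
\[
e_k(j):=\begin{cases}
C_j^*-L_{k-1}+\kappa(C_j^*-t_j),&C_j^*\le L_{k+1},\\
L_{k+1}+q_{k+1}(j),&C_j^*>L_{k+1}.
\end{cases}
\]
For $k>k(j)$, let
\[
e_k(j):=\begin{cases}
0,&C_j^*\le L_k,\\
(C_j^*-q_k(j))^+,&L_k<C_j^*\le L_{k+1},\\
L_{k+1}+q_{k+1}(j)-q_k(j),&C_j^*>L_{k+1}.
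\end{cases}
\]
All charges are nonnegative.

\begin{lemma}[One phase]\label{lem:onephase}
For every $k\ge k_0$,
\[
Z_k+\sum_{j\in O_{k+1}}q_{k+1}(j)\le\sum_{j\in O_k}q_k(j)+\sum_{j:\,k(j)\le k}e_k(j).
\]
\end{lemma}
\begin{proof}
The left side is the minimum found in Step~1. We bound it by the expected value of a random feasible choice.

Draw $y$ uniformly from $[L_k,\frac54L_k]$. Select the jobs of $P_k$ with $C_j^*\le L_{k+1}$, and assign each to the machine that processes it in the optimal schedule. On each machine, run them without idle time in three blocks:
\begin{itemize}
\item[(a)] the jobs with $C_j^*\le y$ and $S_j^*\ge L_{k-1}$, in their offline order;
\item[(b)] the jobs with $C_j^*\le y$ and $S_j^*<L_{k-1}$, in the reverse of their offline order;
\item[(c)] the other selected jobs, in their offline order.
\end{itemize}
Consider a job $j$ together with its predecessors in this sequence. The optimal schedule processes all of them within $[L_{k-1},C_j^*]$ if $j$ is in block (a), within $[S_j^*,y]$ if $j$ is in block (b), and within $[0,C_j^*]$ if $j$ is in block (c). The completion time of $j$ is therefore at most
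\[
C_j^*-L_{k-1},\qquad y-t_j,\qquad C_j^*,
\]
respectively. Each bound is at most $L_{k+1}$, so the choice is feasible.

A selected job of class $k$ has $S_j^*\ge t_j>L_{k-1}$, so it is never in block (b). It is in block (c) with probability at most $4(C_j^*-L_k)^+/L_k$. Its expected completion time is at most
\[
C_j^*-L_{k-1}+\frac4\gamma(C_j^*-L_k)^+\le e_k(j),
\]
where we used $t_j\le L_k$ and $4/\gamma\le\kappa$. An unselected job of class $k$ contributes exactly $e_k(j)$.

A job $j\in O_k$ has $t_j\le L_{k-1}$. In block (a) or (b), it completes by $y-t_j\le q_k(j)$. In block (c), it satisfies $L_k<C_j^*\le L_{k+1}$ and completes by $C_j^*\le q_k(j)+e_k(j)$. If unselected, it contributes exactly $q_k(j)+e_k(j)$.

Sum these bounds over $P_k$. The charges of jobs that have already finished are nonnegative and may be added on the right.
\end{proof}

\begin{lemma}[One job]\label{lem:onejob}
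Every job $j$ satisfies
\[
\sum_{k\ge k(j)}e_k(j)\le(1+\kappa)C_j^*-L_{k(j)-1}-\kappa t_j .
\]
\end{lemma}
\begin{proof}
Write $k=k(j)$, and denote the sum by $E$. If $C_j^*\le L_{k+1}$, all charges after the first vanish, and equality holds. Otherwise, choose $h\ge k+1$ with $L_h<C_j^*\le L_{h+1}$. The charges telescope to
\[
E=\sum_{i=k+1}^hL_i+q_h(j)+(C_j^*-q_h(j))^+
=\lambda(L_h-L_k)+\max\{C_j^*,q_h(j)\}.
\]

\textbf{Case 1.} The maximum is $C_j^*$. We have $\gamma(\gamma-1)L_{k-1}\le L_h-L_k\le C_j^*-t_j$. By Lemma~\ref{lem:constants},
\[
E+L_{k-1}\le C_j^*+\Bigl(\lambda+\frac1{\gamma(\gamma-1)}\Bigr)(L_h-L_k)\le C_j^*+\kappa(C_j^*-t_j).
\]

\textbf{Case 2.} The maximum is $q_h(j)$. Using $t_j\le L_k$ and Lemma~\ref{lem:constants},
\[
E+L_{k-1}+\kappa t_j
\le\Bigl(\lambda+\frac54\Bigr)L_h+\Bigl(\kappa-1+\frac1\gamma-\lambda\Bigr)L_k
\le(1+\kappa)C_j^* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
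Sum Lemma~\ref{lem:onephase} over any initial sequence of phases. The $q$-terms telescope, and the last one is nonnegative. Lemma~\ref{lem:onejob} then gives
\[
\sum_kZ_k\le(1+\kappa)\OPT-\sum_j\bigl(L_{k(j)-1}+\kappa t_j\bigr).
\]
This sum is finite, so every job is completed. Phase $k$ ends by time $\sum_{i\le k}L_i=\lambda L_k$. Together with~\eqref{eq:offset}, this yields
\[
\ALG\le\sum_j\lambda L_{k(j)}+\sum_kZ_k\le(1+\kappa)\OPT .\qedhere
\]
\end{proof}

\subsection{Uniform Tests with Many Jobs}

For a set $A$ of operations, let $F(A)$ be their minimum total completion time when each is treated as an independent job available at time $0$. A \emph{plan} for $A$ is a schedule that attains $F(A)$ and uses SPT order without idle time on each machine.

The value $F(A)$ is the minimum cost of matching the operations to positions $(i,k)$. Position $(i,k)$ means $k$-th last on machine $i$, and its cost is $k$ times the length of the operation on that machine~\cite{Horn,BCS}. Plans can thus be computed in polynomial time.

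Let $n=N/m>1$, and set $u=\lceil n^{1/5}\rceil$, $\Delta=u^4$, and $K=u^2$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Replan}
\begin{enumerate}
\item Run $K$ phases of length $\Delta$. At the start of phase $k$, let $A_k$ contain the next operation of every unfinished job. Compute a plan for $A_k$, and run exactly those operations that it completes by time $\Delta$.
\item Perform all remaining tests, using at most $\lceil n\rceil$ time.
\item Run a plan for the set $R$ of remaining processing operations.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:replan}
On unrelated machines with uniform tests and $N>m$, Replan runs in polynomial time and satisfies
\[
\ALG\le\bigl(2+O((m/N)^{1/5})\bigr)\OPT ,
\]
where the hidden constant is absolute.
\end{theorem}

\subparagraph{Proof Setup.}
Let $B_k\subseteq A_k$ be the operations that are not run in phase $k$, and put $d_k=F(A_k)-F(B_k)$. Since $F$ is monotone, $d_k\ge0$. Let $A_{K+1}$ contain the next operations of the jobs unfinished after Step~1.

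Let $\Phi$ be the value of $F$ on all $2N$ operations. In an optimal schedule, both operations of a job finish by its completion time. Hence
\begin{equation}\label{eq:phi}
\Phi\le2\OPT .
\end{equation}
The next lemma is Shapley's substitutes property~\cite{Shapley}. We include its short proof.

\begin{lemma}[Supermodularity]\label{lem:super}
For all sets $A,B$ of operations, $F(A)+F(B)\le F(A\cup B)+F(A\cap B)$.
\end{lemma}
\begin{proof}
Take optimal matchings $M$ for $A\cup B$ and $M'$ for $A\cap B$. Their multiset union consists of alternating paths and cycles. An operation outside $A\cap B$ is an endpoint of a path. Starting from it, we enter every further operation through an edge of $M'$, so each such operation lies in $A\cap B$. Thus a component contains at most one operation outside $A\cap B$.

In components with an operation of $A\setminus B$, give the edges of $M$ to $A$ and those of $M'$ to $B$. In all other components, do the opposite. This produces matchings for $A$ and $B$ with the same total cost as $M$ and $M'$.
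\end{proof}

\begin{lemma}\label{lem:potential}
We have $F(A_k)\le\Phi$ for all $k$, and $F(R)+\sum_{k=1}^Kd_k\le\Phi$.
\end{lemma}
\begin{proof}
Let $E_k$ be the processing operations revealed in phase $k$, and let $E_{K+1}$ be those revealed in Step~2. Let $U_k$ consist of all tests together with $E_1\cup\dots\cup E_{k-1}$. For every $B\subseteq U_k$, Lemma~\ref{lem:super} gives
\begin{equation}\label{eq:marginal}
F(B\cup E_k)-F(B)\le F(U_{k+1})-F(U_k).
\end{equation}
We have $A_1=U_1$, $B_k\subseteq A_k\subseteq U_k$, and $A_{k+1}=B_k\cup E_k$. By induction,
\[
F(A_k)+\sum_{h<k}d_h\le F(U_k)\le\Phi\qquad(1\le k\le K+1).
\]
Finally, $R\subseteq A_{K+1}\cup E_{K+1}$. Hence~\eqref{eq:marginal} gives $F(R)\le F(A_{K+1})+\Phi-F(U_{K+1})$, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:progress}
For $1\le k\le K$, we have $\Delta|B_k|\le d_k+\sqrt{2m\Delta\Phi}$.
\end{lemma}
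\begin{proof}
Consider a machine $i$ on which the plan places $w_i\ge1$ operations of $B_k$. Let the first of them have planned start time $z_i\le\Delta$ and length $v_i$. Since $z_i+v_i>\Delta$,
\[
\Delta-z_i\le\min\{v_i,\Delta\}\le\sqrt{v_i\Delta}.
\]
Let $G_i$ be the total completion time of these $w_i$ operations after they are all moved $z_i$ earlier. By SPT order, $G_i\ge w_i^2v_i/2$.

Summing over such machines, we have $F(B_k)\le\sum_iG_i$ and $\sum_i(G_i+w_iz_i)\le F(A_k)\le\Phi$. Therefore $d_k\ge\sum_iw_iz_i$. By the Cauchy--Schwarz inequality,
\[
\Delta|B_k|-d_k\le\sum_iw_i(\Delta-z_i)\le\sum_i\sqrt{2\Delta G_i}\le\sqrt{2m\Delta\Phi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replan}]
Counting unfinished jobs in the three steps gives
\[
\ALG\le\Delta\sum_{k=1}^K|A_k|+\lceil n\rceil\,|A_{K+1}|+F(R).
\]
There are $2N$ operations, so $\sum_{k\le K}(|A_k|-|B_k|)\le2N$. Also, $\ALG\ge K\Delta|A_{K+1}|$ and $\lceil n\rceil\le u^5=K\Delta/u$. Lemmas~\ref{lem:potential} and~\ref{lem:progress} now yield
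\[
\Bigl(1-\frac1u\Bigr)\ALG\le\Phi+2N\Delta+K\sqrt{2m\Delta\Phi}.
\]
The tests alone force $\OPT\ge\sum_{X=1}^NX/m\ge Nn/2=mn^2/2$. With~\eqref{eq:phi}, we obtain
\[
\Bigl(1-\frac1u\Bigr)\ALG\le\Bigl(2+\frac{4\Delta+K\sqrt{8\Delta}}n\Bigr)\OPT\le\Bigl(2+\frac{7u^4}n\Bigr)\OPT .
\]
The theorem follows because $u\ge2$ and $n^{1/5}\le u\le2n^{1/5}$.
\end{proof}

\subsection{Bounds for Every Number of Jobs}

Two simple rules complete Table~\ref{tab:bounds}. The second adapts the doubling method of~\cite{HSSW}.

\begin{proposition}\label{prop:simple}
On unrelated machines, for all $N$ and $m$, there is a $3$-competitive algorithm for uniform tests. For arbitrary tests there is a $16$-competitive algorithm, without a restriction on running time.
\end{proposition}
\begin{proof}
For uniform tests, test all jobs and then run a plan for the processing operations. This costs at most $N\lceil N/m\rceil+\OPT$. Pairing $X$ with $N+1-X$ shows that $\OPT\ge\sum_X\lceil X/m\rceil\ge\frac12N\lceil N/m\rceil$.

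For arbitrary tests, choose $k_0$ with $2^{k_0}\le\min_jt_j$. Round $k\ge k_0$ has two halves of length $2^k$. Complete as many tests as possible in the first half, and as many processing operations as possible in the second.

Let $\nu(x)$ count the jobs that an optimal schedule completes after time $x$. Either half could imitate that schedule up to time $2^k$. So the round leaves at most $\nu(2^k)$ jobs untested, and at most $\nu(2^k)$ tested but unfinished. Since $\nu(2^{k_0-1})=N$,
\[
\ALG\le\sum_{k\ge k_0}2^{k+1}\cdot2\nu(2^{k-1})\le16\int_0^\infty\nu(x)\,dx=16\,\OPT .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

When tests also reveal where jobs can run, parallel machines make obligatory testing substantially harder. We determined the limit of the optimal deterministic ratio, as the number of unrelated machines grows, in two regimes. For uniform tests and $N\to\infty$, it is $2$. For arbitrary tests and $N\le m$, it is $1+\kappa\approx3.073$.

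Our bounds are not tight outside these regimes. For arbitrary tests and unrestricted $N$, the best ratio valid for all $m$ lies between $1+\kappa$ and $16$. For uniform tests and fixed $m$, a gap of order $1/\sqrt m$ remains in the asymptotic ratio. Both adversaries react to the decisions of the algorithm, so the randomized case is also open.

\end{document}
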